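\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{Optimal Query Complexity of Sampling with\\ Finite Fisher Information and Arbitrary Score Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

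\begin{document}
\maketitle

\begin{abstract}
Sampling algorithms are routinely run on singular or rapidly varying potentials, while their guarantees usually ask for uniform smoothness. We determine the query complexity of sampling from a warm start when the target satisfies a Poincar\'e inequality and the only other information is a bound on the distribution of its score. For every such bound, an explicit series gives the complexity, up to a constant rescaling of the score and an arbitrarily small loss in the exponent. A single random-walk Metropolis chain with random step sizes attains this complexity, and the lower bound holds for all algorithms with access to derivatives of any order. In particular, if $\kappa$ is the product of the Poincar\'e constant and the Fisher information, the complexity is $\exp(\Theta(\kappa^{1/4}))$. With any fixed step size, random-walk Metropolis needs $\exp(\Omega(\kappa^{1/2}))$ steps on the same class.
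\end{abstract}

\section{Introduction}

Drawing samples from an unnormalized density $\pi\propto e^{-V}$ is a basic task in Bayesian learning, energy-based modelling and computational physics. In continuous time the theory needs little: the Langevin diffusion converges at a rate set by the Poincar\'e constant $C_P$ of $\pi$. Guarantees for implementable algorithms add a second hypothesis, typically that $\nabla V$ is bounded or H\"older continuous on the whole space \cite{CEL,FYC,ALPW}. Barriers, repulsive interactions and steep potentials all violate it, and such roughness is a recognized obstacle for the theory \cite{PV}.

It is natural to measure the score $\nabla\log\pi$ under $\pi$ itself instead. The classical candidate is the Fisher information $I(\pi)=\E_\pi|\nabla\log\pi|^2$, which sets the optimal step size of random-walk Metropolis on product targets \cite{RGG,DLMR}. For general targets, however, we know of no published bound on the query complexity in terms of $C_P$ and $I(\pi)$ alone, in either direction.

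This paper answers two questions: (i) \textit{how many queries does sampling take}, given $C_P$ and a bound on the distribution of the score, and (ii) \textit{is there one algorithm that is optimal} for all such bounds at once?

\textbf{Summary of Contributions.} Rescale so that $C_P\le1$, and suppose that the norm of the score is dominated, in the increasing convex order, by a random variable $S$. Let $\D(S)$ be the least $n\ge1$ such that
\[
\sum_{k=0}^{n}\frac{4^{-k}}{\E\big(\frac{S}{n2^k}-1\big)_+}\ \ge\ 1 .
\]
We show (Corollary \ref{cor:main}) that for every $\eta\in(0,1)$ there is a constant $C$ such that the query complexity from a warm start lies between
\[
4^{(1-\eta)\D(S/C)}\qquad\text{and}\qquad 4^{(1+\eta)\D(CS)},
\]
as soon as $\D(S/C)\ge C$. The upper bound holds in every dimension. It is attained by a Metropolis chain that uses no gradients and does not depend on $S$.

Evaluating the series (Corollary \ref{cor:rates}) shows that under $C_P\,I(\pi)\le\kappa$ the complexity is
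\[
\exp\big(\Theta(\kappa^{1/4})\big).
\]
Other integrability conditions give a continuum of other exponents. The exponent $1/4$ relies on mixing many step sizes: with any single step size, the same chain needs $\exp(\Omega(\kappa^{1/2}))$ steps (Theorem \ref{th:fixed}).

We set up the query model in \S2, and give the assumptions and the algorithm in \S3. Examples follow in \S4, the results in \S5, and a comparison with earlier work in \S6. All proofs are in the appendices.

\section{Background}

We identify a distribution on $\R^d$ with its density. We write $|\cdot|$ for the Euclidean norm, $q_t$ for the density of $N(0,tI)$, and $\osc f=\sup f-\inf f$. Total variation distance is half the $L^1$ distance. The symbol $\lesssim$ hides absolute constants unless we say otherwise.

\textbf{Scores:} A target is a probability density $\pi\in W^{1,1}(\R^d)$, of which we fix a finite Borel version. Its score is $s=\nabla\pi/\pi$ on $\{\pi>0\}$ and zero elsewhere, so that $\nabla\pi=s\pi$ almost everywhere. We put $S_\pi=|s(X)|$ for $X\sim\pi$. Thus $\E S_\pi<\infty$ and $I(\pi)=\E S_\pi^2$.

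\textbf{Warm Starts:} A distribution $\mu$ is $M$-warm if $\mu\le M\pi$.

\textbf{Oracles:} The algorithm accesses a function $u\propto\pi$ with unknown normalization. A query at $x$ returns $u(x)$, and possibly more. We require only that the oracle is \emph{local}: two functions that agree near $x$ produce the same answer at $x$. This allows derivatives of every order. Our results hold for each such oracle.

\textbf{Query Complexity:} The query complexity of a class of targets, of arbitrary dimensions, is the least $N$ for which some randomized algorithm does the following for every $\pi$ in the class and every $2$-warm $\mu$. Given $d$ and free independent draws from $\mu$, it makes at most $N$ queries and outputs a point whose law is within total variation $1/10$ of $\pi$.

\section{Algorithms}
\subsection{Target Class}

\begin{assumption}\label{as:pi}
(Poincar\'e Inequality) For all bounded Lipschitz $g$, we have $\Var_\pi(g)\le\int|\nabla g|^2\,d\pi$.
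\end{assumption}

\textbf{Remarks:} Taking $C_P\le1$ is a choice of units. For a general Poincar\'e constant, rescale space by $1/\sqrt{C_P}$. This replaces $S_\pi$ by $\sqrt{C_P}\,S_\pi$ and $I(\pi)$ by $C_P\,I(\pi)$.

For an integrable random variable $S\ge0$ and $\lambda>0$, define the integrated tail
\[
T_S(\lambda)=\E\,(S/\lambda-1)_+ .
\]

\begin{assumption}\label{as:score}
(Domination of the Score) For all $\lambda>0$, we have $T_{S_\pi}(\lambda)\le T_S(\lambda)$.
\end{assumption}

\textbf{Remarks:} Equivalently, $\E\Phi(S_\pi)\le\E\Phi(S)$ for all convex nondecreasing $\Phi$. Every target satisfies the assumption with $S=S_\pi$. No continuity of the score is required.

We write $\Q(S)$ for the query complexity of the class defined by Assumptions \ref{as:pi}--\ref{as:score}.

\subsection{Multiscale Metropolis}

Let $P_h$ be the random-walk Metropolis kernel with variance $h$. From $x$ it proposes $z\sim N(x,hI)$, and it accepts with probability $\min\{1,\pi(z)/\pi(x)\}$, read as $1$ if $\pi(x)=0$. Algorithm \ref{alg} runs the mixture
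\[
P=\frac12\,\mathrm{Id}+\frac12\sum_{j\ge1}\frac{P_{2^{-j}}}{j(j+1)} .
\]
This kernel is reversible and positive semidefinite on $L^2(\pi)$, and $N$ steps cost at most $N+1$ evaluations of $u$. Its Dirichlet form is $\Dir(f)=\langle f,(\mathrm{Id}-P)f\rangle_{L^2(\pi)}$.

\begin{algorithm}[ht]
\caption{Multiscale Random-Walk Metropolis}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $x\sim\mu$.
\FOR{step $1,\dots,N$}
\STATE Draw an integer $j\ge1$ with probability $1/(j(j+1))$, and then $z\sim N(x,2^{-j}I)$.
\STATE With probability $\frac12\min\{1,u(z)/u(x)\}$, set $x\gets z$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\section{Applications}

Heavy-tailed scores arise from very simple densities.

\begin{example}
(Barriers) For $\beta>0$, let $\pi(x)\propto e^{-|x|^2/2}\prod_i x_i^\beta$ on the positive orthant. Assumption \ref{as:pi} holds by strong log-concavity. For fixed $d$, the probability that $S_\pi>\lambda$ decays like $\lambda^{-1-\beta}$.
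\end{example}

Here the score is neither bounded nor H\"older continuous, and the Fisher information is finite exactly when $\beta>1$. Adding a bounded Lipschitz function to the potential can destroy log-concavity, while it keeps $C_P$ finite and leaves this tail exponent unchanged.

In other problems, $C_P$ and $I(\pi)$ are the quantities that one knows.

\begin{example}\label{ex:ground}
(Ground States) Let $\psi>0$ be the normalized ground state of an operator $-\Delta+U$, with spectral gap $\Gamma$ and kinetic energy $E=\int|\nabla\psi|^2$. By the ground-state transformation, $\pi=\psi^2$ has $C_P=1/\Gamma$. Moreover $I(\pi)=4E$.
\end{example}

Our results show that, from a warm start, $\exp(O((E/\Gamma)^{1/4}))$ evaluations of $\psi$ suffice to sample from $\psi^2$. The bound depends in no other way on the number of particles or on the singularities of $U$.

\section{Main Results}

For an integer $n\ge1$, define the \emph{resistance} and the \emph{depth} of $S$ by
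\[
R_n(S)=\sum_{k=0}^n\frac{4^{-k}}{T_S(n2^k)}\in(0,\infty],\qquad \D(S)=\min\{n\ge1:R_n(S)\ge1\}.
\]
The resistance is nondecreasing in $n$. Its first term is at least $n/\E S$, so the depth is finite. Since $(cx-1)_+\ge c(x-1)_+$ for $c\ge1$, we also have
\begin{equation}\label{eq:scale}
R_n(cS)\le R_n(S)/c\qquad(c\ge1).
\end{equation}

\begin{theorem}\label{th:upper}
Let $\pi$ satisfy Assumption \ref{as:pi}, let $\mu$ be $M$-warm, and let $\epsilon,\eta\in(0,1]$. Suppose that the integer $n\ge1/\eta$ satisfies
\[
\min\big\{R_n(14\eta^{-3/2}S_\pi),\,4^n\big\}\ge 8000M/\epsilon .
\]
Then $\norm{\mu P^N-\pi}_{TV}\le\epsilon$ for all $N\ge C\,n^2\,4^n e^{4\eta n}\log^2(5M/\epsilon)$, where $C$ is an absolute constant.
\end{theorem}

\textbf{Remarks:} The series can be read as follows. At a cost of $e^{O(\eta n)}$, the chain can cross a distance $2^{-k}$ wherever the score is at most of order $n2^k$. It fails on a set of mass about $T_S(n2^k)$. A layer with this mass and width $2^{-k}$ has electrical resistance at least of order $4^{-k}/T_S(n2^k)$. A bottleneck for the chain has to defeat every scale, and the resistances then add. The Poincar\'e inequality forbids a large total.

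\begin{theorem}\label{th:lower}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $n\ge C_\eta$ and $R_n(S)<1$, then
\[
\Q(C_\eta S)\ge4^{(1-\eta)n}.
\]
The hard targets are positive and continuously differentiable, have dimension at most $n$, and share one known $2$-warm start.
\end{theorem}

\begin{corollary}\label{cor:main}
(Complexity for Every Score Distribution) For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $S$ with $\D(S/C)\ge C$,
\[
4^{(1-\eta)\D(S/C)}\le\Q(S)\le4^{(1+\eta)\D(CS)} .
\]
The upper bound is attained by Algorithm \ref{alg}.
\end{corollary}

\begin{corollary}\label{cor:rates}
(Rates under Integrability Conditions) Table \ref{tab} gives the query complexity of the class of targets that satisfy Assumption \ref{as:pi} and the stated condition. In particular, $I(\pi)\le\kappa$ gives complexity $\exp(\Theta(\kappa^{1/4}))$ as $\kappa\to\infty$. On this class, for $\kappa\ge1$, Algorithm \ref{alg} reaches accuracy $\epsilon$ from an $M$-warm start in $\exp(O((\kappa M/\epsilon)^{1/4}))$ steps.
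\end{corollary}

\begin{table}[ht]
\centering
\caption{Query complexity as $G\to\infty$, with $p$ and $b$ fixed. Algorithm \ref{alg} attains every row. For $p=\infty$, read $2p/(p-2)$ as $2$.}\label{tab}
\medskip
\begin{tabular}{cll}
\toprule
& Condition on the score & Query complexity\\
\midrule
(a) & $\norm{S_\pi}_p\le G$, \ $1\le p<2$ & $\exp(\Theta(G))$\\
(b) & $\Prob(S_\pi>\lambda)\le G^2/\lambda^2$ for all $\lambda>0$ & $\exp(\Theta(G^{2/3}))$\\
(c) & $I(\pi)\le G^2$ & $\exp(\Theta(G^{1/2}))$\\
(d) & $\E[S_\pi^2\log^b(e+S_\pi/G)]\le G^2$, \ $b>0$ & $\exp(\Theta(G^{2/(4+b)}))$\\
(e) & $\norm{S_\pi}_p\le G$, \ $2<p\le\infty$ & $G^{2p/(p-2)+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The random step size in Algorithm \ref{alg} cannot be replaced by one tuned to $\kappa$ and $d$.

\begin{theorem}\label{th:fixed}
There is an absolute constant $c>0$ such that, for all large $\kappa$, the following holds in some dimension $d=O(\sqrt\kappa)$. For every $h>0$ there are a target on $\R^d$ satisfying Assumption \ref{as:pi} and $I(\pi)\le\kappa$, and a $2$-warm $\mu$, with $\norm{\mu P_h^N-\pi}_{TV}>1/10$ for all $N\le e^{c\sqrt\kappa}$.
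\end{theorem}

\section{Related Work}

\subsection{Sampling under Weak Regularity}

Under a Poincar\'e inequality, Langevin Monte Carlo was analyzed for H\"older continuous gradients in \cite{CEL}. The proximal sampler \cite{LST,CCSW} converges with no smoothness if its Gaussian-tilted conditional distributions can be sampled, and smoothness enters when that step is implemented. The closest upper bound to ours is that of Fan, Yuan and Chen \cite{FYC}, which is $\tilde O(C_PG^2)$ from a warm start for $G$-Lipschitz potentials. It already gives the upper bound in the case $p=\infty$ of Table \ref{tab}, but it does not cover the other cases. For Lipschitz gradients, recent samplers have subpolynomial dependence on the dimension \cite{GYH}.

For random-walk Metropolis, the Fisher information appears in scaling limits for product targets \cite{RGG,DLMR}. Non-asymptotic analyses combine isoperimetry with an overlap bound for nearby points, following \cite{LS}. Andrieu, Lee, Power and Wang \cite{ALPW} obtain the overlap from a uniform lower bound on the acceptance rate. Later work treats non-smooth \cite{LT} and steep \cite{Pow} potentials, and \cite{LT} lists optimal bounds under a Poincar\'e inequality as an open direction. In our setting the acceptance rate has no uniform lower bound at any step size. Mixtures of Metropolis kernels are classical \cite{Tie}; what is new here is their analysis across scales and their optimality.

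\subsection{Lower Bounds and Techniques}

Without isoperimetry, sampling from smooth potentials can take exponentially many queries in the dimension, because a mode can be hidden \cite{GLR,HZ}. The closest lower bound to ours is that of Zhou and Suzuki \cite{ZS}. For smooth potentials under a log-Sobolev inequality, it is linear in the condition number, even from a warm start. Theorem \ref{th:lower} reaches superpolynomial complexities under a Poincar\'e inequality and matches an upper bound for each score distribution. Its construction uses the fact, familiar from the crushed ice problem \cite{RT}, that many tiny balls can have large capacity and negligible volume.

Our upper bound also borrows several tools. Lemma \ref{lem:ratio} uses the martingale property of the F\"ollmer drift \cite{Fol,EL}. The coupling in Lemma \ref{lem:accept} is one step of the proximal sampler. The two-point condition in Lemma \ref{lem:lip} is modelled on Haj{\l}asz gradients \cite{Haj}, and the weights across scales follow the Nash-Williams bound for resistances \cite{NW}. The conclusion is a weak Poincar\'e inequality in the sense of \cite{RW,ALPW2}.

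\section{Discussion}

Given a Poincar\'e inequality and a warm start, a bound on the distribution of the score determines the worst-case cost of sampling through one series. To the precision of Corollary \ref{cor:main}, derivatives do not reduce this cost.

Several questions remain. Since the score is rescaled by a constant, we do not identify the leading constant in the exponent in rows (a)--(d). Our lower bound is for constant accuracy and warmness, so the dependence of Theorem \ref{th:upper} on $M/\epsilon$ may not be optimal. Finally, the hard targets are far from log-concave, and the answer may change under a log-Sobolev inequality, a Cheeger inequality or log-concavity.

\begin{thebibliography}{99}\small
\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power, A.~Q.~Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 2024.
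\bibitem{ALPW2} C.~Andrieu, A.~Lee, S.~Power, A.~Q.~Wang. Weak Poincar\'e inequalities for Markov chains: theory and applications. arXiv:2312.11689.
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{CEL} S.~Chewi, M.~A.~Erdogdu, M.~Li, R.~Shen, M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{COLT}, 2022.
\bibitem{DLMR} A.~Durmus, S.~Le Corff, E.~Moulines, G.~O.~Roberts. Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. \emph{J. Appl. Probab.}, 2017.
\bibitem{EL} R.~Eldan, J.~R.~Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.}, 2018.
\bibitem{FYC} J.~Fan, B.~Yuan, Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
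\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{GLR} R.~Ge, H.~Lee, A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem{GYH} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{Haj} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 1996.
\bibitem{HZ} Y.~He, C.~Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.
\bibitem{LST} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LT} S.~Liu, X.~T.~Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
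\bibitem{LS} L.~Lov\'asz, M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 1993.
\bibitem{NW} C.~St.~J.~A.~Nash-Williams. Random walk and electric currents in networks. \emph{Proc. Cambridge Philos. Soc.}, 1959.
\bibitem{Pow} S.~Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.
\bibitem{PV} S.~Power, G.~Vasdekis. Some aspects of robustness in modern Markov chain Monte Carlo. arXiv:2511.21563.
\bibitem{RT} J.~Rauch, M.~Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.}, 1975.
\bibitem{RGG} G.~O.~Roberts, A.~Gelman, W.~R.~Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 1997.
\bibitem{RW} M.~R\"ockner, F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 2001.
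\bibitem{Tie} L.~Tierney. Markov chains for exploring posterior distributions. \emph{Ann. Statist.}, 1994.
\bibitem{ZS} H.~Zhou, T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\newpage
\appendix

Appendix A studies the Metropolis kernel at a single step size. Appendices B and C prove Theorems \ref{th:upper} and \ref{th:lower}, Appendix D derives the corollaries, and Appendix E proves Theorem \ref{th:fixed}. We use three standard facts about Poincar\'e constants \cite[Chapter 4]{BGL}.
\begin{itemize}
\item[(F1)] (Brascamp--Lieb) A density $e^{-V}$ on an open convex set with $\nabla^2V\succeq\alpha I$ has $C_P\le1/\alpha$.
\item[(F2)] (Muckenhoupt) A positive even density $p$ on $\R$ has $C_P\le4\sup_{x>0}\big(\int_x^\infty p\big)\big(\int_0^x1/p\big)$.
\item[(F3)] The Poincar\'e constant of a product is the largest constant of its factors. An $L$-Lipschitz push-forward multiplies $C_P$ by at most $L^2$.
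\end{itemize}

\section{Regularity at a Single Scale}

\subsection{Acceptance Probability}

We first compare $\pi$ with its Gaussian smoothing $\pi_t=\pi*q_t$. In this appendix, $T=T_{S_\pi}$.

\begin{lemma}\label{lem:ratio}
Let $(X,Y)$ have density $\pi(x)q_t(x-y)$. If $a,\lambda>0$ and $4t\lambda^2\le a$, then
\[
\Prob\big(\pi(X)>e^a\pi_t(Y)\big)\le T(\lambda)+\exp\Big(-\frac{a^2}{32t\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
Under a measure $\mathbb W$, let $(W_v)_{0\le v\le t}$ be a Brownian motion with $W_0\sim\pi_t$ and natural filtration $(\mathcal F_v)$. With $\pi_0=\pi$, put
\[
L_v=\frac{\pi_{t-v}(W_v)}{\pi_t(W_0)}\quad(v\le t),\qquad \xi_v=\nabla\log\pi_{t-v}(W_v)\quad(v<t).
\]
By the Markov property, $L_v=\E_{\mathbb W}[L_t\mid\mathcal F_v]$, and $L_0=1$. Since the paths are continuous, L\'evy's convergence theorem gives $L_v\to L_t$ almost surely as $v\uparrow t$. Define $d\Prob=L_t\,d\mathbb W$. Under $\Prob$ the pair $(W_t,W_0)$ has the law of $(X,Y)$, so we must bound $\Prob(L_t>e^a)$.

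Because $\nabla\pi_{t-v}=(s\pi)*q_{t-v}$, we have $L_v\xi_v=\E_{\mathbb W}[L_t\,s(W_t)\mid\mathcal F_v]$. Hence $\xi_v=\E_{\Prob}[s(W_t)\mid\mathcal F_v]$ is a continuous $\Prob$-martingale on $[0,t)$. Let $\tau$ be the infimum of the times at which $|\xi_v|>2\lambda$, with $\tau=t$ if there are none. Doob's inequality for the submartingale $(|\xi_v|/\lambda-1)_+$ gives $\Prob(\tau<t)\le T(\lambda)$.

For $v<t$, the function $\pi_{t-v}$ is smooth and positive. It\^o's formula under $\mathbb W$ gives
\[
L_v=\exp\Big(\int_0^v\xi\cdot dW-\frac12\int_0^v|\xi|^2\Big).
\]
Thus $\E_{\mathbb W}L_{v\wedge\tau}^{1+\zeta}\le\exp(2\zeta(1+\zeta)t\lambda^2)$ for $\zeta>0$. By Fatou's lemma and $2t\lambda^2\le a/2$,
\[
\Prob(L_t>e^a,\ \tau=t)\le e^{-\zeta a}\,\E_{\mathbb W}\big[L_t^{1+\zeta}\ind_{\tau=t}\big]\le\exp\big(-\zeta a/2+2\zeta^2t\lambda^2\big).
\]
Take $\zeta=a/(8t\lambda^2)$.
\end{proof}

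For $\pi(x)>0$, let $\alpha_h(x)=\int q_h(x-z)\min\{1,\pi(z)/\pi(x)\}\,dz$ be the acceptance probability.

\begin{lemma}\label{lem:accept}
If $a,\lambda>0$ and $2h\lambda^2\le a$, then
\[
\pi\big(\alpha_h<e^{-a}/2\big)\le4T(\lambda)+4\exp\Big(-\frac{a^2}{16h\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $t=h/2$, and let $(X,X',Y)$ have density $\pi(x)\pi(x')q_t(x-y)q_t(x'-y)/\pi_t(y)$. Both $(X,Y)$ and $(X',Y)$ are distributed as in Lemma \ref{lem:ratio}. On the event $F=\{\max(\pi(X),\pi(X'))\le e^a\pi_t(Y)\}$, this density is at most
\[
e^a\min\{\pi(x),\pi(x')\}\,q_t(x-y)\,q_t(x'-y).
\]
Integrating over $y$ and $x'$ gives $\Prob(F\mid X=x)\le e^a\alpha_h(x)$. So $\alpha_h(x)<e^{-a}/2$ implies $\Prob(F^c\mid X=x)>1/2$. By Markov's inequality, this has probability at most $2\Prob(F^c)$. Lemma \ref{lem:ratio} and a union bound finish the proof.
\end{proof}

\subsection{Lipschitz Approximation}

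For measurable $f:\R^d\to[0,1]$ and $\pi(x)>0$, define $e_h(x)\ge0$ by
\[
e_h(x)^2=\int q_h(x-z)\min\{1,\pi(z)/\pi(x)\}\,(f(z)-f(x))^2\,dz .
\]

\begin{lemma}\label{lem:two}
If $\pi(x),\pi(y)>0$ and $\alpha_h(x),\alpha_h(y)\ge\alpha>0$, then
\[
|f(x)-f(y)|\le\alpha^{-1}e^{|x-y|^2/(2h)}\big(e_h(x)+e_h(y)\big).
\]
\end{lemma}

\begin{proof}
By symmetry assume $\pi(y)\ge\pi(x)$. Then $\phi(z)=\min\{1,\pi(z)/\pi(y)\}$ is at most $\min\{1,\pi(z)/\pi(x)\}$. By the triangle inequality,
\[
\alpha|f(x)-f(y)|\le\int q_h(y-z)\phi(z)|f(z)-f(y)|\,dz+\int q_h(y-z)\phi(z)|f(z)-f(x)|\,dz .
\]
By Cauchy--Schwarz and $\phi\le1$, the first integral is at most $e_h(y)$, and the second is at most
\[
\Big(\int\frac{q_h(y-z)^2}{q_h(x-z)}\,dz\Big)^{1/2}e_h(x)=e^{|x-y|^2/(2h)}e_h(x).\qedhere
\]
\end{proof}

The next lemma turns such a two-point bound into a test function for Assumption \ref{as:pi}.

\begin{lemma}\label{lem:lip}
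Let $f,w:\R^d\to[0,1]$ satisfy $|f(x)-f(y)|\le w(x)+w(y)$ whenever $|x-y|<r$. Then there is a bounded Lipschitz $g$ with $|g-f|\le w$ everywhere and $|\nabla g|\le4w/r$ almost everywhere.
\end{lemma}

\begin{proof}
Let $U_v(x)=\inf_{|y-x|<v}(f(y)+w(y))$. This is monotone in $v$, and the hypothesis gives $|U_v(x)-f(x)|\le w(x)$ for $0<v\le r$. Define
\[
g(x)=\frac2r\int_0^{r/2}U_v(x)\,dv ,
\]
so that $|g-f|\le w$. If $|x'-x|=t\le r/2$, then $U_v(x')\ge U_{v+t}(x)$. Therefore
\[
g(x)-g(x')\le\frac2r\Big(\int_0^tU_v(x)\,dv-\int_{r/2}^{r/2+t}U_v(x)\,dv\Big)\le\frac{4t\,w(x)}r .
\]
Since $w\le1$ and we may exchange $x$ and $x'$, the function $g$ is Lipschitz. At a point $x$ of differentiability, let $x'\to x$ along the direction $-\nabla g(x)$ to get the gradient bound.
\end{proof}

\section{Theorem \ref{th:upper}}

\subsection{Combining the Scales}

\begin{prop}\label{prop:wpi}
Let $\pi$ satisfy Assumption \ref{as:pi}, let $\eta\in(0,1]$ and $n\ge1/\eta$, and put $R=R_n(14\eta^{-3/2}S_\pi)$. For all bounded measurable $f$,
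\[
\Var_\pi(f)\le9600\,n^24^ne^{4\eta n}\,\Dir(f)+\frac{1600}{\min\{R,4^n\}}(\osc f)^2 .
\]
\end{prop}

\begin{proof}
By an affine change, assume that $f$ takes values in $[0,1]$ and $\osc f=1$. Norms in this proof are in $L^2(\pi)$. Let $a\ge1$ be the power of two in $(\eta n/2,\eta n]$. For $0\le k\le n$, set
\[
h_k=\frac{4^{-k}}{2a},\qquad\lambda_k=\frac{\eta^{3/2}n2^k}{14},\qquad T_k=T_{S_\pi}(\lambda_k),
\]
so that $R=\sum_k4^{-k}/T_k$. We have $h_k=2^{-j}$ with $1\le j\le3n$, so $P_{h_k}$ has weight at least $1/(24n^2)$ in $P$. Its Dirichlet form is $\frac12\norm{e_{h_k}}^2$, and hence
\begin{equation}\label{eq:ek}
\norm{e_{h_k}}^2\le48n^2\,\Dir(f).
\end{equation}

Let $B_k=\{\pi=0\}\cup\{\alpha_{h_k}<e^{-a}/2\}$. Since $\lambda_0\le a$, we have $2h_k\lambda_k^2=\lambda_0^2/a\le a$. Also $a^2/(16h_k\lambda_k^2)=a^3/(8\lambda_0^2)\ge3n$. Lemma \ref{lem:accept} gives
\[
\pi(B_k)\le4\beta_k,\qquad\text{where }\beta_k=T_k+e^{-3n}.
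\]

Define $w_k=1$ on $B_k$, and $w_k=\min\{1,2e^{2a}e_{h_k}\}$ elsewhere. If $|x-y|<2^{-k}$, then $|f(x)-f(y)|\le w_k(x)+w_k(y)$. This is trivial when one of the two values of $w_k$ is $1$. Otherwise it follows from Lemma \ref{lem:two}, because $|x-y|^2/(2h_k)\le a$. Let $g_k$ be the function given by Lemma \ref{lem:lip} with $w=w_k$ and $r=2^{-k}$.

We average these functions with weights proportional to the resistances:
\[
R'=\sum_{k=0}^n\frac{4^{-k}}{\beta_k},\qquad\theta_k=\frac{4^{-k}}{\beta_kR'},\qquad g=\sum_{k=0}^n\theta_kg_k .
\]
Applying Assumption \ref{as:pi} to $g$,
\begin{align*}
\sqrt{\Var_\pi(f)}\le\norm{f-g}+\norm{\nabla g}&\le5\,\Big\|\sum_k\theta_k2^kw_k\Big\|\\
&\le5\,\Big\|\sum_k\theta_k2^k\ind_{B_k}\Big\|+10\cdot2^ne^{2a}\max_k\norm{e_{h_k}}.
\end{align*}
For the first term, we expand the square and use $\pi(B_j\cap B_k)\le4\beta_k$:
\[
\Big\|\sum_k\theta_k2^k\ind_{B_k}\Big\|^2\le8\sum_{j\le k}\theta_j\theta_k2^{j+k}\beta_k=\frac8{R'}\sum_j\theta_j\sum_{k\ge j}2^{j-k}\le\frac{16}{R'} .
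\]
With \eqref{eq:ek}, we obtain $\Var_\pi(f)\le800/R'+9600\,n^24^ne^{4a}\Dir(f)$.

It remains to bound $R'$. If $T_k\ge e^{-3n}$ for all $k$, then $R'\ge R/2$. Otherwise some $\beta_k\le2e^{-3n}$, and then $R'\ge4^{-n}e^{3n}/2\ge4^n/2$.
\end{proof}

\subsection{Mixing Time}

\begin{lemma}\label{lem:mix}
Let $K\ge1$ and $\delta\in(0,1)$, and suppose that $\Var_\pi(f)\le K\Dir(f)+\delta(\osc f)^2$ for all bounded measurable $f$. If $\mu$ is $M$-warm and $N\ge\lceil K\log(1/\delta)\rceil\lceil\log_2(1/\delta)\rceil$, then $\norm{\mu P^N-\pi}_{TV}\le5M\delta$.
\end{lemma}

\begin{proof}
Let $\osc f\le\Delta$, and note that $P$ does not increase the oscillation. Since $0\preceq P\preceq\mathrm{Id}$,
\[
\Var_\pi(Pf)\le\Var_\pi(f)-\Dir(f)\le(1-1/K)\Var_\pi(f)+\delta\Delta^2/K .
\]
After $m=\lceil K\log(1/\delta)\rceil$ steps, this gives $\Var_\pi(P^mf)\le2\delta\Delta^2$. Clip $P^mf$ to within $\Delta/4$ of its mean. The clipped function has oscillation at most $\Delta/2$. Since $(|x|-\Delta/4)_+\le x^2/\Delta$, clipping changes the function by at most $2\delta\Delta$ in $L^1(\pi)$.

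Start from $f=d\mu/d\pi$ and $\Delta=M$, and repeat this $\ell=\lceil\log_2(1/\delta)\rceil$ times, halving $\Delta$ each time. As $P$ contracts $L^1(\pi)$, we get $P^{m\ell}f=f_1+f_2$ with $\osc f_1\le\delta M$ and $\norm{f_2}_{L^1(\pi)}\le4\delta M$. The function $P^{m\ell}f$ has mean one, so $\norm{P^{m\ell}f-1}_{L^1(\pi)}\le9\delta M$. By reversibility it is the density of $\mu P^{m\ell}$ with respect to $\pi$. Further steps do not increase the distance.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:upper}:} By Proposition \ref{prop:wpi}, Lemma \ref{lem:mix} applies with $K=9600\,n^24^ne^{4\eta n}$ and $\delta=\epsilon/(5M)$. \hfill$\square$

\section{Theorem \ref{th:lower}}

We add to a known background a family of branching chains of bumps. The chains carry constant mass and occupy an exponentially small fraction of space. Their many fine tips connect them to the background well enough to preserve the Poincar\'e inequality.

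\subsection{Construction}

Fix $A=A(\eta)\ge18$ so large that $\log(A/9)\ge(1-\eta/2)\log(17A)$, and set
\[
d=\Big\lfloor\frac{n\log4}{\log(17A)}\Big\rfloor,\qquad J=\big\lceil A\sqrt{6d}\,\big\rceil .
\]
For large $n$ we have $2\le d\le n$ and $(17A)^d\le4^n$. Let $v_d\le(18/d)^{d/2}$ be the volume of the unit ball.

\textbf{Background:} Let $\gamma(x)=\prod_{i=1}^d(4\cosh^2(x_i/2))^{-1}$. Then $|\nabla\log\gamma|\le\sqrt d$, and $C_P(\gamma)\le16$ by (F2) and (F3).

\textbf{Weights:} Put $T_k=T_S(n2^k)$ for $0\le k\le n$. Since $R_n(S)<1$, all $T_k$ are positive and $T_0>1$. Define $m_k$ by
\[
\frac1{m_k}=2\Big(3^k+\sum_{j=0}^k\frac{3^{k-j}}{T_j}\Big).
\]
Directly from this formula,
\begin{equation}\label{eq:weights}
m_k\le\frac{T_k}2,\qquad m_{k+1}\le\frac{m_k}3,\qquad\frac14\le m_0\le\sum_km_k\le\frac34,\qquad\sum_k\frac{4^{-k}}{m_k}\le8+8R_n(S)\le16 .
\end{equation}

\textbf{Bumps:} Let $b(x)=c_d(1-|x|^2)_+^d$ be normalized to a probability density, and let $b_{z,r}(x)=r^{-d}b((x-z)/r)$. Integrating over $|x|\le1/2$ shows that $c_dv_d\le3^d$.

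\textbf{Chains:} Let $\omega\in[0,d^{-1/2})^d$. The level-$k$ grid consists of the half-open cubes of side $2^{-k}d^{-1/2}$ with vertices in $\omega+2^{-k}d^{-1/2}\mathbb Z^d$. Let $z_k(y)$ be the center of the level-$k$ cube containing $y$. Then $|z_k(y)-y|\le2^{-k}/2$ and $|z_{k+1}(y)-z_k(y)|=2^{-k}/4$. For $0\le k\le n$ and $0\le i\le J$, let $b^y_{k,i}$ be the bump with center and radius
\[
z_{k,i}(y)=\Big(1-\frac iJ\Big)z_k(y)+\frac iJ\,z_{k+1}(y),\qquad r_{k,i}=\frac{2^{-k-i/J}}A .
\]
We have $b^y_{k,J}=b^y_{k+1,0}$ for $k<n$, and the support of $b^y_{k,i}$ lies within distance $2^{-k}$ of $y$.

\textbf{Target:} Define
\[
\rho_{k,i}=\int b^y_{k,i}\,\gamma(y)\,dy,\qquad\rho_k=\frac1{J+1}\sum_{i=0}^J\rho_{k,i},\qquad u_\omega=\gamma+\sum_{k=0}^nm_k\rho_k ,
\]
and let $\pi_\omega\propto u_\omega$. Each $\rho_{k,i}$ is a probability density and a locally finite weighted sum of bumps. By \eqref{eq:weights}, $\gamma$ is a $2$-warm start for every $\pi_\omega$. We will twice use the estimate
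\begin{equation}\label{eq:height}
c_d\,r_{k,i}^{-d}\cdot v_d2^{-kd}\cdot e^{\sqrt d}\le(3\cdot2A\cdot e)^d\le(17A)^d .
\end{equation}
The three factors are the height of a bump, the volume of a ball of radius $2^{-k}$, and a bound on $\gamma(x)/\gamma(y)$ for $|x-y|\le1$.

\subsection{Poincar\'e Inequality}

\begin{lemma}\label{lem:bump}
Each $b^y_{k,i}$ has Poincar\'e constant at most $4^{-k}/(2dA^2)$. If $\nu=b^y_{k,i}$ and $\nu'=b^y_{k,i+1}$, then for all bounded $g$,
\[
(\E_\nu g-\E_{\nu'}g)^2\le4\Var_\nu(g)+4\Var_{\nu'}(g).
\]
\end{lemma}

\begin{proof}
On the unit ball we have $-\nabla^2\log b\succeq2d\,I$, so the first claim follows from (F1).

For $x\sim b$ we have $|x|^2\sim\mathrm{Beta}(d/2,d+1)$. So $W=|x|^2/(1-|x|^2)$ has mean $1/2$ and variance $3/(4(d-1))$. The Fisher information of $b$ for translation in a unit direction is $4d\,\E[W(1+W)]$. The Fisher information for the parameter $\log r$ is $\E(2dW-d)^2$. Both equal $3d^2/(d-1)\le6d$. By Cauchy--Schwarz, translating and then dilating gives
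\[
\norm{b_{z,r}-b_{z',r'}}_{L^1}\le\sqrt{6d}\,\big(|z-z'|/r+|\log(r/r')|\big).
\]
For $\nu$ and $\nu'$, this is at most $\sqrt{6d}\,(A/2+1)/J\le1$. Hence $\min\{\nu,\nu'\}$ has mass at least $1/2$, and its normalization $\sigma$ satisfies $\sigma\le2\nu$ and $\sigma\le2\nu'$. Thus $(\E_\sigma g-\E_\nu g)^2\le2\Var_\nu(g)$, and likewise for $\nu'$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:poincare}
The Poincar\'e constant of $\pi_\omega$ is at most an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $g$ be bounded and Lipschitz. Put
\[
F_\gamma=\int|\nabla g|^2\gamma,\qquad F_k=\int|\nabla g|^2\rho_k,\qquad F=\int|\nabla g|^2u_\omega=F_\gamma+\sum_km_kF_k .
\]
Let $g_{k,i}(y)$ and $V_{k,i}(y)$ be the mean and variance of $g$ under $b^y_{k,i}$. Norms in this proof are in $L^2(\gamma)$. The first part of Lemma \ref{lem:bump} gives
\begin{equation}\label{eq:within}
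\frac1{J+1}\sum_{i=0}^J\E_\gamma V_{k,i}\le\frac{4^{-k}}{2dA^2}F_k .
\end{equation}
By the second part and Cauchy--Schwarz,
\[
\sum_{i<J}\norm{g_{k,i}-g_{k,i+1}}\le\Big(8J\sum_{i=0}^J\E_\gamma V_{k,i}\Big)^{1/2}\lesssim2^{-k}\sqrt{F_k},
\]
since $J(J+1)\lesssim dA^2$. Summing along the chain and using \eqref{eq:weights}, we get for every $(k,i)$
\[
\norm{g_{k,i}-g_{n,J}}\lesssim\sum_{l=0}^n2^{-l}\sqrt{F_l}\le\Big(\sum_l\frac{4^{-l}}{m_l}\Big)^{1/2}\Big(\sum_lm_lF_l\Big)^{1/2}\le4\sqrt F .
\]

Next we connect the tips to the background. For $|v|\le1$, integrating along segments gives $\norm{g(\cdot+v)-g}^2\le|v|^2e^{\sqrt d}F_\gamma$. By Jensen's inequality and \eqref{eq:height},
\[
\norm{g_{n,J}-g}^2\le c_d\,r_{n,J}^{-d}\int_{|v|\le2^{-n}}\norm{g(\cdot+v)-g}^2\,dv\le(17A)^d\,4^{-n}F_\gamma\le F_\gamma .
\]
With $\bar g=\E_\gamma g$, we also have $\norm{g-\bar g}^2\le16F_\gamma$. So $\norm{g_{k,i}-\bar g}^2\lesssim F$ for every $(k,i)$. Using \eqref{eq:within} and $\sum_km_k\le1$, we conclude that
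\[
\int(g-\bar g)^2u_\omega=\norm{g-\bar g}^2+\sum_{k,i}\frac{m_k}{J+1}\Big(\E_\gamma V_{k,i}+\norm{g_{k,i}-\bar g}^2\Big)\lesssim F .
\]
Divide both sides by $\int u_\omega$.
\end{proof}

\subsection{Bounding the Score}

\begin{lemma}\label{lem:score}
There is a constant $C_1$, depending only on $A$, such that $\pi_\omega$ satisfies Assumption \ref{as:score} with $C_1S$ in place of $S$.
\end{lemma}

\begin{proof}
For $\phi\in[0,1]$ we have $\phi^{d-1}\le17A\,(\phi^d+(17A)^{-d})$, as one sees by comparing $\phi$ with $1/(17A)$. Hence
\[
|\nabla b_{z,r}(x)|\le\frac{34Ad}r\Big(b_{z,r}(x)+(17A)^{-d}c_d\,r^{-d}\ind_{|x-z|<r}\Big).
\]
Apply this to $b^y_{k,i}$ and integrate against $\gamma(y)\,dy$. The indicator vanishes unless $|x-y|\le2^{-k}$, so \eqref{eq:height} gives $|\nabla\rho_k|\le68A^2d\,2^k(\rho_k+\gamma)$. Moreover $|\nabla\gamma|\le\sqrt d\,\gamma\le4m_0n\gamma$. With $C=68A^2+4$, the score $s$ of $\pi_\omega$ therefore satisfies
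\[
\frac{|s|}C\le\sum_{k=0}^n\frac{m_k(\rho_k+\gamma)}{u_\omega}\cdot n2^k .
\]
The fractions on the right sum to at most one. Fix $\lambda>0$. Jensen's inequality and $\pi_\omega\le u_\omega$ give
\[
\E\,(S_{\pi_\omega}/C-\lambda)_+\le2\sum_{k=0}^nm_k(n2^k-\lambda)_+ .
\]
If the sum is nonzero, let $j$ be the least index with $n2^j>\lambda$. By \eqref{eq:weights}, the right side is at most
\[
6m_jn2^j\le3T_jn2^j=3\,\E(S-n2^j)_+\le\E(3S-\lambda)_+ .
\]
So we may take $C_1=3C$.
\end{proof}

\subsection{Indistinguishability}

\noindent\textit{Proof of Theorem \ref{th:lower}:} Let $H_\omega$ be the union of the closed supports of all the bumps. This union is locally finite, so $H_\omega$ is closed, and $u_\omega=\gamma$ outside it. With $m=\sum_km_k\ge1/4$, we have $\pi_\omega(H_\omega)\ge m/(1+m)\ge1/5$.

Draw $\omega$ uniformly. For fixed $(k,i)$, the centers $z_{k,i}(y)$ form the translate by $\omega$ of a $d^{-1/2}\mathbb Z^d$-periodic set, with at most one center for each level-$(k+1)$ cube. A fixed point is therefore covered by the $(k,i)$ bumps with probability at most
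\[
\frac{v_d\,r_{k,i}^d}{(2^{-k-1}d^{-1/2})^d}\le\Big(\frac9A\Big)^d .
\]
By a union bound and the choice of $A$ and $d$, for every $x\in\R^d$,
\[
\Prob(x\in H_\omega)\le\delta_n,\qquad\text{where }\delta_n=(n+1)(J+1)\,\frac A9\,4^{-(1-\eta/2)n}.
\]

Take an algorithm that makes at most $N$ queries. Run it with draws from $\gamma$ and with the oracle for $u=\gamma$, stopping it with an arbitrary output if it asks for more than $N$ queries. Its queries and output are at most $N+1$ points, and they are independent of $\omega$. With probability at least $1-(N+1)\delta_n$, none of them lies in $H_\omega$. On this event, locality shows that the run with the oracle for $u_\omega$ and the same randomness is identical. So for some $\omega$, the output on $u_\omega$ lies in $H_\omega$ with probability at most $(N+1)\delta_n$.

Accuracy $1/10$ thus forces $(N+1)\delta_n\ge1/5-1/10$. For $n$ large in terms of $\eta$, this gives $N\ge4^{(1-\eta)n}$. Finally, rescale $\gamma$ and all the $\pi_\omega$ by $x\mapsto x/\sqrt{C_0}$. By Lemmas \ref{lem:poincare} and \ref{lem:score}, the rescaled targets satisfy Assumption \ref{as:pi}, and Assumption \ref{as:score} with $\sqrt{C_0}\,C_1S$. \hfill$\square$

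\section{Corollaries \ref{cor:main} and \ref{cor:rates}}

\noindent\textit{Proof of Corollary \ref{cor:main}:} Take $C$ large in terms of $\eta$. For the lower bound, apply Theorem \ref{th:lower} to $S/C$, with $\eta/2$ in place of $\eta$ and $n=\D(S/C)-1$.

For the upper bound, let $n=\D(CS)\ge\D(S/C)\ge C$ and $\beta=14(\eta/4)^{-3/2}$. By Assumption \ref{as:score} and \eqref{eq:scale},
\[
R_n(\beta S_\pi)\ge R_n(\beta S)\ge(C/\beta)R_n(CS)\ge C/\beta .
\]
So Theorem \ref{th:upper} applies with $\eta/4$, $M=2$ and $\epsilon=1/10$. The chain needs $O(n^24^ne^{\eta n})$ queries, which is at most $4^{(1+\eta)n}$ for $n\ge C$. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary \ref{cor:rates}:} Constants in this proof may depend on $p$ and $b$. For a given row, let $\D^*(G)$ be the largest depth of a variable $S$ that satisfies its condition.

Conditions (a), (c), (d) and (e) pass from $S$ to $S_\pi$ under Assumption \ref{as:score}, since they bound expectations of convex nondecreasing functions. Condition (b) passes with $2G$ in place of $G$, because $\Prob(S_\pi>2\lambda)\le T_{S_\pi}(\lambda)\le T_S(\lambda)\le G^2/\lambda^2$. Also, the kernel $P$ does not depend on $S$. So for large $G$, Corollary \ref{cor:main} and its proof place the complexity of the row between $4^{(1-\eta)\D^*(G/C)}$ and $4^{(1+\eta)\D^*(CG)}$, with $C$ depending on $\eta$. It remains to find $\D^*$. Write $\lambda_k=n2^k$, so that
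\[
R_n(S)=n^2\sum_{k=0}^n\frac1{\lambda_k^2T_S(\lambda_k)} .
\]

\textbf{Upper bounds on the depth:}
\begin{itemize}
\item[(a)] We have $R_n\ge n/\E S\ge n/G$, so $\D^*\lesssim G$.
\item[(b)] Each $\lambda_k^2T_S(\lambda_k)$ is at most $G^2$. So $R_n\ge n^3/G^2$ and $\D^*\lesssim G^{2/3}$.
\item[(c)] The $\lambda_k$ below $S$ sum to at most $2S$, so
\[
\sum_k\lambda_k^2T_S(\lambda_k)=\E\sum_k\lambda_k(S-\lambda_k)_+\le2\,\E S^2 .
\]
By Cauchy--Schwarz, $R_n(S)\ge n^4/(2\,\E S^2)$, and so $\D^*\lesssim G^{1/2}$. This inequality and Theorem \ref{th:upper} with $\eta=1$ also give the last claim of the corollary.
\item[(d)] Let $n\ge4\log_2G$, and keep only the indices $k\ge n/2$ in the argument for (c). The sum is now at most $2\,\E[S^2\ind_{S>G2^{n/4}}]\lesssim G^2/n^b$. So $R_n\gtrsim n^{4+b}/G^2$ and $\D^*\lesssim G^{2/(4+b)}$.
\item[(e)] For finite $p$ we have $T_S(\lambda)\le(G/\lambda)^p$, and the term $k=n$ gives $R_n\ge2^{n(p-2)}/G^p$. For $p=\infty$, this term is infinite once $2^n\ge G$. So $\D^*\le\lceil\frac p{p-2}\log_2G\rceil$.
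\end{itemize}

\textbf{Lower bounds on the depth:} By \eqref{eq:scale}, if $R_n(S)\lesssim1$, then a constant multiple of $S$ has depth greater than $n$. We use $T_S(\lambda)\ge\Prob(S\ge2\lambda)$.

For (a), fix $p'\in(p,2)$. Let $S=2\lambda_k$ with probability $2^{-p'k-1}$ for $0\le k\le n$, and $S=0$ otherwise. Then $R_n(S)\lesssim1$ and $\norm S_p\lesssim n$, so $\D^*\gtrsim G$.

For the other rows, let $S=\min\{n^{3/2}U^{-1/2},\,2\lambda_n\}$ with $U$ uniform on $(0,1)$. Then $T_S(\lambda_k)\ge\min\{1,n4^{-k-1}\}$, and so $R_n(S)\le\sum_k(4^{-k}+4/n)<10$. Moreover,
\[
\Prob(S>\lambda)\le\frac{n^3}{\lambda^2},\qquad\E S^2\lesssim n^4,\qquad\E[S^2\log^b(e+S)]\lesssim n^{4+b},\qquad\norm S_p\lesssim n^2\,2^{n(1-2/p)}\quad(p>2).
\]
These match the upper bounds up to constants in (b)--(d), and up to an additive $O(\log\log G)$ in (e). In row (e), let $\eta\to0$ after $G\to\infty$. \hfill$\square$

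\section{Theorem \ref{th:fixed}}

\noindent\textit{Proof of Theorem \ref{th:fixed}:} Let $m$ be a large integer and $d=m+1$, with coordinates $x_0,\dots,x_m$. For each $h$, we construct a target with three properties:
\begin{itemize}
\item[(i)] $C_P\lesssim1$ and $I(\pi)\lesssim m^2$;
\item[(ii)] $\pi(x_0>0)=1/2$;
\item[(iii)] in stationarity, a step of $P_h$ changes the sign of $x_0$ with probability $e^{-\Omega(m)}$.
\end{itemize}
This suffices. Indeed, $\mu=\pi(\cdot\mid x_0>0)$ is $2$-warm, so $\mu P_h^N(x_0<0)\le2Ne^{-\Omega(m)}$. Since $h$ is arbitrary, we may rescale by an absolute constant to get Assumption \ref{as:pi}. We then take $m$ to be a small multiple of $\sqrt\kappa$.

Put $r=\sqrt{mh}$.

\textbf{Case I, $r<e^{-m}$:} Take $\pi=N(0,I)$. A proposal changes the sign of $x_0$ with probability $O(\sqrt h)$.

\textbf{Case II, $r>1$:} Take $\pi=N(0,\tau^2I)$ with $\tau^2=1/(100m)\le h/100$. Let $E$ be the centered ball of radius $2\tau\sqrt d$. Then $\pi(E^c)=e^{-\Omega(d)}$. The volume of $E$ is at most $(72\tau^2)^{d/2}$, and $q_h\le(6h)^{-d/2}$. So from any point, the proposal lands in $E$ with probability at most $0.12^{d/2}$. In stationarity the endpoint of a step has law $\pi$. Hence a move is accepted with probability at most $\pi(E^c)+0.12^{d/2}$.

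\textbf{Case III, $e^{-m}\le r\le1$:} On $\R$, define
\[
p(x)\propto e^{-|x|}\,w(|x|+r),\qquad\frac1{w(y)}=1+\frac1{my}+\frac r{y^2} .
\]
We have $w\le1$ everywhere, $w(y)\ge1/3$ for $y\ge1$, and $\int_0^1dx/w(x+r)\le4$. So the normalizing constant is of order one, and $C_P(p)\lesssim1$ by (F2). From $|w'/w|\le2/y$ and $w\le my$, we get $I(p)\lesssim m(1+\log(1/r))\lesssim m^2$. From $w\le y^2/r$, we get $p([-2r,2r])\lesssim r^2$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\sigma=\sqrt h/10=r/(10\sqrt m)$. Let $\pi$ be the image of $p\otimes N(0,I_m)$ under the bijection $\Psi$ given by
\[
x_0=y_0,\qquad x_i=y_i+\frac\sigma2\,\chi(y_0/r)\sin(y_i/\sigma)\quad(1\le i\le m).
\]
The Jacobian of $\Psi$ has diagonal entries in $[1/2,3/2]$. Its only other nonzero entries lie in the column of $y_0$, and they have total norm $O(\sqrt m\,\sigma/r)=O(1)$. So $\Psi$ and $\Psi^{-1}$ are $O(1)$-Lipschitz, and $C_P(\pi)\lesssim1$ by (F3). Up to an additive constant,
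\[
\log\pi(\Psi(y))=\log p(y_0)-\frac12\sum_{i=1}^my_i^2-\sum_{i=1}^m\log\Big(1+\frac12\chi(y_0/r)\cos(y_i/\sigma)\Big).
\]
The gradient of the last sum has norm $O(m/r+\sqrt m/\sigma)=O(m/r)$, and it vanishes for $|y_0|>2r$. Hence $I(\pi)\lesssim m^2+m+(m/r)^2r^2\lesssim m^2$. This proves (i), and (ii) holds because $p$ is even.

For (iii), define
\[
K=\{|x_0|\le r\},\qquad E=\Big\{\frac1m\sum_{i=1}^m\cos(x_i/\sigma)\le-\frac1{10}\Big\}.
\]
Under $\pi$, given $x_0\in[-r,r]$, the terms of this sum are independent copies of $\cos(\phi+\frac12\sin\phi)$ with $\phi\sim N(0,\sigma^{-2})$. For a uniform angle $\phi$, the mean of this expression is $-\E[\sin\phi\,\sin(\frac12\sin\phi)]\le-0.23$. Since $\sigma\le1/(10\sqrt m)$, the Gaussian angle is close to uniform, and the mean is at most $-1/5$ for large $m$. By Hoeffding's inequality, $\pi(K\setminus E)=e^{-\Omega(m)}$.

For a proposal from any point, the terms are again independent, and their means are at most $e^{-h/(2\sigma^2)}=e^{-50}$ in absolute value. So the proposal lies in $E$ with probability $e^{-\Omega(m)}$. As in Case II, an accepted move that ends in $K$ therefore has stationary probability $e^{-\Omega(m)}$. Any other move that changes the sign of $x_0$ must change $x_0$ by more than $r$, which has probability at most $2e^{-r^2/(2h)}=2e^{-m/2}$. This proves (iii). \hfill$\square$

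\end{document}
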